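# BM-CMA: Block Mixture Sampling Reproduces Large-Population Covariance Matrix Adaptation in Near-Linear Time per Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**—The covariance matrix adaptation evolution strategy (CMA-ES) spends $\Theta(n^2)$ operations on each solution in dimension $n$. Its large-scale variants save time by restricting or approximating the search distribution. We prove that, for large populations, the full covariance matrix can be kept at a cost of $n\,\mathrm{polylog}(nT/\delta)$ real operations per solution. Fresh populations drawn from the first $T$ search distributions of our algorithm are jointly within total variation distance $\delta$ of those obtained under exact Gaussian sampling, on every measurable objective function. The result covers the rank-one and rank-$\mu$ updates with learning rates of the default order. It requires a population size between order $n^{3/2}$ and $n^2$, smooth nonnegative weights, and a mutation strength that is constant or controlled by a small independent test sample. Cumulative step-size adaptation is not covered. Neither fast matrix multiplication nor a hardness assumption is used.

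## I. Introduction

CMA-ES [1], [2] minimizes a black-box function on $\mathbb R^n$ by drawing populations from a Gaussian and moving that Gaussian toward the best-ranked solutions. Its full covariance matrix lets it undo any linear change of variables. The same matrix sets its price, because each solution requires a dense matrix–vector product and contributes a dense rank-one term. Efficient implementations [3], [4] use $\Theta(n^2)$ operations per solution. For a population of size $n^{3/2}$, fast rectangular matrix multiplication [5] would lower this to about $n^{1.3}$.

Near-linear cost has been reached in two ways.

- One can restrict the model, for example to a diagonal matrix [6] or to a low-rank change of the identity [7]. Most correlations can then no longer be represented.
- One can store many direction vectors and use only a few in each solution [8], [9]. The MMES algorithm of He, Zheng and Zhou [9] mixes $l$ randomly chosen vectors. Those authors prove that a single mutation has the covariance of a target Gaussian and that its higher moments are correct up to $O(1/l)$. The target is itself a low-rank change of the identity.

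The matrix-free method of [10] obtains the exact Gaussian from an archive, but combines the whole archive for each solution. To our knowledge, no method with near-linear cost has been shown to behave like CMA-ES over a run. The analysis in [9] suggests three questions that such a result must answer.

***Q1: Can an unrestricted covariance matrix be both sampled and updated in near-linear time per solution?***

We introduce block mixture sampling (BMS), in which a block of almost $n$ solutions shares its intermediate mixtures. Each layer of BMS doubles the mixing strength. The whole block, viewed as a matrix, can be applied to a vector in near-linear time.

***Q2: Does the approximation survive selection by an arbitrary objective function?***

A block is generated from far fewer random numbers than it has entries, so its solutions are not independent. The update, however, uses only two rank-weighted sums of them. We prove that, under Gaussian noise of a suitable size, these sums cannot be distinguished from their exact counterparts.

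***Q3: Do the errors grow during the run?***

We prove that the entire future of CMA-ES can be simulated from one noisy observation of the two sums. The noise needed for Q2 is therefore supplied by the algorithm's own later mutations. Errors in total variation then merely add, without any stability assumption on the dynamics.

The resulting algorithm is called BM-CMA. Under assumptions (A1)–(A4) below, which include a population size of order at least $n^{3/2}$, it has the following properties.

- Its cost per solution is within logarithmic factors of the cost of writing the solution down.
- On every measurable objective, its run cannot be distinguished from that of CMA-ES by drawing a fresh population from each search distribution.
- The two runs can be coupled so that, with probability close to one, their means and covariance matrices stay close in all generations.

Several ingredients have precedents. Structured random matrices were used for evolutionary gradient estimates in [11]. Replacing a random matrix by a fast one to accelerate an algorithm is the theme of [12], where the guarantees are cryptographic. Our objective may have unlimited computational power. The rapid mixing of a few columns of a product of small rotations is studied in [13]. Lemma 1 is an auxiliary statement of that kind, proved by a coupling in the spirit of [14]. We also use Lindeberg's exchange argument, the second moment formula for Gaussian mixtures [15], and a moment bound of the type introduced by Taqqu [16]. The new steps are Lemmas 3 and 4 and their combination in Theorem 1.

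Section II defines BMS and states its properties. Section III gives the algorithm and the main theorem, and Section IV concludes. The proofs are in the appendices.

## II. Block Mixture Sampling (BMS)

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. Real arithmetic, square roots and scalar Gaussian draws have unit cost.

### A. Target Process

Let $f:\mathbb R^n\to\mathbb R$ be measurable. The state consists of a mean $m$, a mutation strength $\sigma$, a positive definite matrix $C$, and a path $p$ that is initially zero.

A generation draws $y_1,\dots,y_\lambda$ independently from $\mathcal N(0,C)$ and sorts the solutions $x_i=m+\sigma y_i$ by their $f$-values. Ties are broken by the first coordinate and then by index. With $\bar y=\sum_i\omega_i y_{i:\lambda}$, the update is

$$
\begin{aligned}
m&\leftarrow m+\sigma\bar y,\qquad p\leftarrow(1-c_c)p+a\bar y,\\
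C&\leftarrow\beta C+c_1pp^T+c_\mu\sum_i\omega_i y_{i:\lambda}y_{i:\lambda}^T .
\end{aligned}\tag{1}
$$

Here $\beta=1-c_1-c_\mu$, $a=\sqrt{c_c(2-c_c)\mu_{\rm eff}}$ and $\mu_{\rm eff}=1/\sum_i\omega_i^2$.

To observe the run, we draw in each generation a *test population* of $\lambda$ further independent points from $\mathcal N(m,\sigma^2C)$. The *record* is the sequence of test populations of generations $0,\dots,T$. An implementation generates only the test points that it reads.

Fix a constant $B\ge2$ and put $\kappa=(8B)^{-3}$. We assume the following.

- **(A1)** $n^{3/2}/B\le\lambda\le n^2$.
- **(A2)** The weights $\omega_i=w(i/\lambda)/\lambda$ sum to one, where $w\ge0$ on $[0,1]$ and $|w^{(j)}|\le B^{j+1}(j!)^2$ for all $j\ge0$.
- **(A3)** $\lambda/(Bn^2)\le c_\mu\le B\lambda/n^2$, $c_1\ge0$, $c_c\in[0,1]$ and $\beta\ge1/2$. If $c_1>0$, then also $c_1c_c\mu_{\rm eff}\le Bc_\mu^2$ and $(1-c_c)^2\le\beta+\kappa c_\mu/2$.
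- **(A4)** The next mutation strength is at least $\sigma/B$. It is a measurable function, possibly involving $f$, of the centroids and the first $\lceil\lambda/n\rceil$ members of the test populations drawn so far.

From now on, CMA-ES means this process. Section III-B compares the assumptions with the usual settings.

### B. Working Procedure of BMS

Given $T\ge1$ and $\delta\in(0,1)$, set

$$\Lambda=\lceil20\log_2(\lambda T/\delta)\rceil,\qquad k=\Lambda^5 .$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $B$, and $\tilde O(\cdot)$ also hides a fixed power of $\Lambda$.

We may assume that $n\ge k^{40}$ and that $n$ exceeds any given constant. Otherwise exact CMA-ES already costs $\tilde O(n)$ per solution, and BM-CMA is defined to be that algorithm.

We may also assume that $n$ is a power of two. Appending variables that $f$ and the mutation strength rule ignore does not change the law of (1) on the original variables. It changes the inequalities that involve $n$ only by constant factors.

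Let $b$ be the power of two in $[k^{15},2k^{15})$, and divide the $n$ coordinates into *cells* of size $b$. A *cell rotation* applies an independent Haar element of $SO(b)$ to each cell. Let $N=2^J\le n/k^{40}$, and let $G$ be an $n\times N$ standard Gaussian matrix.

A random $n\times N$ matrix $Y$ is *locally Gaussian* if $\|Y\|\le5\sqrt n$ always, and

$$d_{TV}(YX,GX)\le e^{-k^2}$$

for every fixed matrix $X$ with $N$ rows and at most $2k$ columns.

**Lemma 1.** *There is a locally Gaussian $Y$ that can be generated with $\tilde O(n^2)$ operations and stored in $\tilde O(n)$ numbers, and for which $Y$ and $Y^T$ can be applied to a vector with $\tilde O(n)$ operations.*

The columns of $Y$ serve as direction vectors, and BMS mixes them. Number the columns from $0$. Right multiplication by $H_j$ replaces each pair of columns $y,y'$ whose indices differ only in the $j$-th lowest bit by $(y\pm y')/\sqrt2$. Let $D_1,\dots,D_J$ be diagonal matrices of random signs and let $Q$ be a cell rotation, all independent of each other and of $Y$. Define

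$$Z_J=QY,\qquad Z_{j-1}=Z_jD_jH_j,\qquad Z=Z_0. \tag{2}$$

A matrix $Z$ obtained in this way from any locally Gaussian $Y$ is called a *block*. If $C=AA^T$, the mutation vectors are the columns of $AZ$.

Each column of $Z$ is a signed mixture of $l=2^j$ columns of $Z_j$. All the $Z_j$ are locally Gaussian. The matrix $\bar G$, defined as $G$ conditioned on $\|G\|\le5\sqrt n$, is within total variation distance $e^{-n}$ of $G$. By rotational invariance, $\bar G$ also has the law of a block.

### C. Approximation Property of BMS

In high dimension, agreement of a few moments does not make two distributions close, even after noise is added. We also need two independent draws to be nearly orthogonal. For a bounded random vector $X$ with an independent copy $X'$, define the *overlap*

$$\mathrm{ov}(X)=\sup_{q=2,4,\dots}\left(\|\langle X,X'\rangle\|_q/q\right)^{1/2}.$$

Throughout, $\xi$ denotes an independent standard Gaussian vector of the appropriate dimension.

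**Lemma 2.** *The overlap is a seminorm, and $\mathrm{ov}(X)\le\sup|X|$. Suppose that $X$ and $X_*$ have overlap at most $1/4$ and that $|\mathbb EX^{\otimes j}-\mathbb EX_*^{\otimes j}|\le2^{-\Lambda}$ for $j\le\Lambda$. Then*

$$d_{TV}(X+\xi,X_*+\xi)\le2\cdot2^{-\Lambda/2}.$$

We write *w.h.p.* for "with probability at least $1-\lambda^{O(1)}e^{-k}$". A random vector is *diffuse* if it coincides w.h.p. with a random vector whose norm is always at most $\lambda^{O(1)}$ and whose overlap is $O(k^{-1/2})$. A sum of boundedly many diffuse vectors is diffuse. So is any vector whose norm is $O(k^{-1/2})$ w.h.p.

**Lemma 3.** *Let $\varphi:\mathbb R^n\to[0,B]$ be measurable. For a standard Gaussian $z$, put $\varphi_0=\mathbb E\varphi(z)$ and $\gamma=\mathbb E\varphi(z)z$. If $z_1,\dots,z_N$ are the columns of a block, then*

$$
\Psi_1=\frac1{\sqrt\lambda}\Big(\sum_i\varphi(z_i)z_i-N\gamma\Big),\qquad
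\Psi_2=\frac1n\Big(\sum_i\varphi(z_i)z_iz_i^T-N\varphi_0I\Big)
$$

*are diffuse, with constants that do not depend on $\varphi$.*

The function $\varphi$ will represent selection. Since Lemma 3 asks for no regularity of $\varphi$, none will be needed of $f$. The first sum is the source of the exponent $3/2$ in (A1).

### D. Approximation Accuracy Analysis

We next bound what the rest of a run can reveal about one generation. Fix the state and the record up to some generation, and choose affine coordinates in which $m=0$, $\sigma=1$ and $C=I$. Fix a vector $\bar y_0$ and a matrix $S_0\succeq0$.

Suppose that this generation performs (1) with $\bar y=\bar y_0+u$, and with $S_0+\Delta$ in place of $\sum_i\omega_iy_{i:\lambda}y_{i:\lambda}^T$. Here $\Delta$ is symmetric and $\|4c_\mu\Delta\|\le1/2$. All later generations are exact. Define

$$F=(I+4c_\mu\Delta)^{1/2},\qquad\theta=K_0\big(\sqrt\lambda\,u,\ n(F-I)\big).\tag{3}$$

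**Lemma 4.** *There are a constant $K_0=K_0(B)$ and a randomized map, not depending on $(u,\Delta)$, with the following property. The image of $\theta+\xi$ under the map is within total variation distance $Te^{-\Omega(\lambda)}$ of the remaining record.*

The constant $K_0$ does not depend on $T$. Selection cannot make a large population degenerate, so old contributions to $C$ are gradually masked by newer ones.

## III. The Proposed Algorithm: BM-CMA

### A. Detailed Implementation

BM-CMA stores a factor $A$ with $C=AA^T$, together with $v=A^{-1}p$. The initial factor is part of the input.

Let $N_0$ be the largest power of two not exceeding $n/k^{40}$. Divide the population into $\lfloor\lambda/N_0\rfloor$ blocks of size $N_0$ and at most $\log_2n$ smaller blocks whose sizes are powers of two.

**Algorithm 1: one generation of BM-CMA**

1. Draw independent blocks by (2), using Lemma 1. Call their columns $z_1,\dots,z_\lambda$.
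2. One block at a time, compute and evaluate $x_i=m+\sigma Az_i$. Sort the solutions.
3. Put $\bar z=\sum_i\omega_iz_{i:\lambda}$ and $M=\beta I+c_\mu\sum_i\omega_iz_{i:\lambda}z_{i:\lambda}^T$. Keep $M$ as an operator, without forming its entries.
4. Draw exactly, from the current search distribution, the test data needed by (A4).
5. Set $m\leftarrow m+\sigma A\bar z$, and update $\sigma$.
6. Set $A\leftarrow AP(M)$ and $v\leftarrow P(M)^{-1}((1-c_c)v+a\bar z)$.
7. With $t=\sqrt{1+c_1|v|^2}$, set $A\leftarrow A\big(I+\frac{c_1}{1+t}vv^T\big)$ and $v\leftarrow v/t$.

Every block has norm at most $5\sqrt n$, so the spectrum of $M$ lies in $[1/2,R]$ for a fixed $R=O(k^{40})$. The polynomial $P$ is the Taylor polynomial of the square root at $R$, of degree $O(R\Lambda)$. The degree is chosen so that $P>0$ and $|P(x)^2-x|\le4^{-\Lambda}$ on this interval. Step 7 is the exact rank-one factor update of [3].

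### B. Parameters

- *Learning rates.* For $n^{3/2}/B\le\lambda=o(n^2)$, the default formulas [2] give $c_1\sim2/n^2$, $c_\mu\sim2\mu_{\rm eff}/n^2$ and $c_c\sim\mu_{\rm eff}/n^2$. Since $\lambda/B\le\mu_{\rm eff}\le\lambda$, they satisfy (A3) for large $n$.
- *Weights.* Assumption (A2) allows cutoffs built from $e^{-1/t}$. For any fixed $\eta>0$, the profile may be proportional to the default $\ln(1/(2t))$ on $[\eta,1/2-\eta]$ and vanish on $[1/2,1]$. The unsmoothed default profile and negative weights are not covered.
- *Mutation strength.* A constant $\sigma$ is allowed. So is the paired test rule of [9], applied to the first $\lceil\lambda/n\rceil$ test points. Cumulative step-size adaptation is not covered.
- *Population size.* At $\lambda=n^{3/2}$, the covariance learning time $1/c_\mu$ is of order $\sqrt n$ generations. Small populations, such as the default $O(\log n)$, are not covered.

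### C. Complexity and Accuracy

**Theorem 1.** *Assume (A1)–(A4). For every measurable $f$, every common initial state, every $T\ge1$ and every $\delta\in(0,1)$, the records of BM-CMA and CMA-ES are within total variation distance $\delta$.*

*Apart from evaluating $f$ and the mutation strength rule, BM-CMA uses $n\,\mathrm{polylog}(nT/\delta)$ operations per solution and stores $n^2\,\mathrm{polylog}(nT/\delta)$ numbers.*

For example, the first generation in which a test point reaches a target value has the same law under both algorithms, up to $\delta$. The theorem does not compare the joint laws of the solutions in step 2. It does imply that the states are close.

**Corollary 1.** *Under the same assumptions, and for $n$ sufficiently large, the two runs can be coupled so that the following holds with probability at least $1-\delta-O(Te^{-n})$. In every generation up to $T$,*

$$
\tilde\sigma=\sigma,\qquad(1-\epsilon)C\preceq\tilde C\preceq(1+\epsilon)C,\qquad|C^{-1/2}(\tilde m-m)|\le\epsilon\sigma,
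$$

*where tildes refer to BM-CMA and $\epsilon=O(\sqrt{n/\lambda})=O(n^{-1/4})$.*

For comparison, a single mutation has length about $\sigma\sqrt n$ in the norm of the last inequality.

## IV. Conclusion

For large populations, smooth weights and the learning rates and mutation strength rules considered here, quadratic time per solution is not an inherent cost of full covariance adaptation. Shared mixtures give near-linear time while preserving the evolution of the search distribution on every measurable objective.

The result is asymptotic. The logarithmic exponents in the proof are very large and have not been optimized, and no experiments are reported. The memory requirement remains quadratic. It is open whether the same guarantee holds for small populations or for cumulative step-size adaptation.

## Appendix A. Standard Tools

**(T1) Hypercontractivity** [17]. For $q\ge2$, a polynomial $h$ of degree $d$ in independent signs or Gaussians satisfies $\|h\|_q\le(q-1)^{d/2}\|h\|_2$. Let $\mathcal T_\rho\psi(z)=\mathbb E\psi(\rho z+\sqrt{1-\rho^2}\,\xi)$. This operator multiplies the Hermite component of degree $d$ by $\rho^d$. If $\rho\sqrt{q-1}\le1$, then $\|\mathcal T_\rho\psi\|_q\le\|\mathcal T_{\rho\sqrt{q-1}}\psi\|_2$.

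**(T2) Matrix sums** [18]. For independent signs $\varepsilon_s$ and fixed matrices $M_s$ of dimensions at most $n$,

$$\Big(\mathbb E\Big\|\sum_s\varepsilon_sM_s\Big\|^4\Big)^{1/2}\le O(\log n)\max\Big(\Big\|\sum_sM_sM_s^T\Big\|,\Big\|\sum_sM_s^TM_s\Big\|\Big).$$

If independent positive semidefinite $n\times n$ matrices have norm at most $L$ and their sum has mean $\preceq\mu I$, then the sum has norm at most $3\mu$, except with probability $ne^{-\mu/L}$.

**(T3) Concentration** [19, Ch. 5]. If a function $h$ of a cell rotation is $L$-Lipschitz in the Frobenius norm, then $\|h-\mathbb Eh\|_q=O(L\sqrt{q/b})$.

**(T4) Gaussian matrices.** For $d\ge d'$, the singular values of a $d\times d'$ standard Gaussian matrix lie within $\sqrt{d'}+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$.

**(T5) Transfer.** Call a function $h$ *local* if $h(Y)=\sum_\alpha h_\alpha(YX_\alpha)$, where each $X_\alpha$ has at most $2k$ columns and

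$$\sum_\alpha\ \sup_{\|Y\|\le5\sqrt n}|h_\alpha(YX_\alpha)|\le\lambda^{O(k)}.$$

For locally Gaussian $Y$, the definition gives

$$|\mathbb Eh(Y)-\mathbb Eh(\bar G)|\le\lambda^{O(k)}e^{-k^2}\le e^{-k}.$$

If also $h\ge0$, then $\mathbb Eh(Y)\le2\mathbb Eh(G)+1$.

## Appendix B. Proof of Lemma 1

We construct an $n\times n$ matrix and keep its first $N$ columns. It suffices to treat *frames* $X$, meaning $n\times2k$ matrices with orthonormal columns. Put $\epsilon=e^{-2k^2}$. An error of $n^{O(1)}\epsilon$ is then smaller than $e^{-k^2}$.

*Step 1: a fast rotation.* Let $H$ be the orthogonal Hadamard matrix. A layer is a product $QHD'HD$, where $D,D'$ are random sign diagonals and $Q$ is a cell rotation. Let $U$ be a product of $40k^2$ independent layers. We claim that $UX$ can be coupled with a uniform frame to within distance $\epsilon^4$, except with probability $n^{O(1)}\epsilon$.

Run a second chain from a uniform frame, and let $X,X_*$ be the two current frames. Apply the same $HD'HD$ to both. Let $\Gamma_s,\Gamma_s^*$ be the Gram matrices of the parts of the two results in cell $s$.

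Since $b>2k$, polar decomposition provides an element of $SO(b)$ that brings the second part to distance $|\Gamma_s^{1/2}-(\Gamma_s^*)^{1/2}|$ from the first. Apply it, and then apply the same $Q$ to both frames. By Haar invariance, this is a valid coupling and the second frame remains uniform.

The identity $E^2-E_*^2=E(E-E_*)+(E-E_*)E_*$, applied to the two square roots, bounds the new squared distance by

$$\sum_s|\Gamma_s-\Gamma_s^*|^2/\lambda_{\min}(\Gamma_s^*).\tag{4}$$

Let $x_i^\pm$ be the rows of $HD(X\pm X_*)$, written as column vectors. By (T4) and Hoeffding's inequality, except with probability $n^{O(1)}\epsilon$,

$$\min_s\lambda_{\min}(\Gamma_s^*)\ge\frac b{4n},\qquad\max_i|x_i^+|^2\le\frac{32k^3}n.$$

The second event does not involve $D'$.

Let $\Pi^s$ be the coordinate projection onto cell $s$, conjugated by $H$. Then $\Gamma_s-\Gamma_s^*$ is the symmetric part of

$$\sum_{i,j}D'_{ii}D'_{jj}\Pi^s_{ij}\,x_i^-(x_j^+)^T.$$

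Since $\Pi^s_{ii}=b/n$, the terms with $i=j$ contribute $(b/n)(X^TX-X_*^TX_*)=0$. Using $\sum_j(\Pi_{ij}^s)^2=b/n$ for the other terms gives

$$\mathbb E_{D'}|\Gamma_s-\Gamma_s^*|^2\le\frac{2b}n\max_j|x_j^+|^2\,|X-X_*|^2.$$

By (4), each layer multiplies the expected squared distance, restricted to the event that no exception has occurred, by at most $256k^3/b\le1/2$. After the last layer this expectation is at most $8k\,2^{-40k^2}\le\epsilon^9$. Markov's inequality proves the claim.

*Step 2: Gaussian singular values.* An $n\times n$ Gaussian matrix $G$ has the law of $U_*\Sigma V_*$ with independent factors, where $U_*,V_*$ are Haar orthogonal and $\Sigma$ is bidiagonal. The entries of $\Sigma$ are independent $\chi$ variables with at most $n$ degrees of freedom [20]. They are all at most $2\sqrt n$, except with probability $2ne^{-n/2}$.

Take independent $U,V$ as in Step 1. Apply the claim first to $V$ and then, conditionally, to $U$. This couples $U\Sigma VX$ with $GX$ to within $8\sqrt n\,\epsilon^4$, except with probability $n^{O(1)}\epsilon$.

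*Step 3: total variation.* Put

$$Y=U\Sigma V+\epsilon G_1G_2,$$

where $G_1,G_2$ are independent Gaussian matrices of sizes $n\times2k$ and $2k\times n$. The square Gaussian matrix $G_2X$ has all singular values in $[\epsilon,n]$, except with probability $n^{O(1)}\epsilon$.

Given such a $G_2$, the added Gaussian noise has standard deviation at least $\epsilon^2$ in every direction. It therefore turns the distance in Step 2 into a total variation error of $O(\sqrt n\,\epsilon^2)$. Adding the same noise to $GX$ changes its law by at most $n^{O(1)}\epsilon^2$.

Finally, replace $Y$ by zero if an entry of $\Sigma$ exceeds $2\sqrt n$ or if $\epsilon|G_1||G_2|>1$. This has probability at most $n^{O(1)}\epsilon$ and ensures $\|Y\|\le5\sqrt n$. The cost bounds follow from the fast Hadamard transform. ∎

## Appendix C. Proof of Lemma 2

For independent $X,Y$ we have $\mathbb E\langle X,Y\rangle^q=\langle\mathbb EX^{\otimes q},\mathbb EY^{\otimes q}\rangle$. For even $q$, Cauchy–Schwarz therefore gives

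$$\|\langle X,Y\rangle\|_q\le q\,\mathrm{ov}(X)\,\mathrm{ov}(Y).$$

For arbitrary $X,Y$, expanding $\langle X+Y,X'+Y'\rangle$ into four terms now proves the triangle inequality. Homogeneity and the bound by $\sup|X|$ are immediate.

The density of $X+\xi$ with respect to the standard Gaussian is $h(y)=\mathbb E\exp(\langle X,y\rangle-|X|^2/2)$. Define $h_*$ likewise. For independent $X,X_*$, Gaussian integration gives $\langle h,h_*\rangle=\mathbb Ee^{\langle X,X_*\rangle}$. Hence

$$\|h-h_*\|_2^2=\sum_{j\ge1}\frac{|\mathbb EX^{\otimes j}-\mathbb EX_*^{\otimes j}|^2}{j!}.$$

The overlap bound gives $|\mathbb EX^{\otimes j}|^2\le((j+1)/16)^j\le2^{-j}j!$, and the same holds for $X_*$. The series is thus at most $e\,4^{-\Lambda}+4\cdot2^{-\Lambda}$. Since $d_{TV}\le\|h-h_*\|_2/2$, the result follows. ∎

## Appendix D. Proof of Lemma 3

Put $S=ZZ^T-NI$, $\varphi_1(z)=\varphi(z)-\langle\gamma,z\rangle$ and $\varphi_2=\varphi-\varphi_0$. Then $|\gamma|\le B$ and

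$$
\sqrt\lambda\,\Psi_1=S\gamma+\sum_i\varphi_1(z_i)z_i,\qquad
n\Psi_2=\varphi_0S+\sum_i\varphi_2(z_i)z_iz_i^T.\tag{5}
$$

Primes denote independent copies, and $q$ is any positive even integer.

*Step 1: the terms involving $S$.* We have $S=Q(YY^T-NI)Q^T$. Apply (T1), (T5) and Markov's inequality to $2k$-th powers. W.h.p., every entry of $YY^T-NI$ is then at most $k^2\sqrt N$ in absolute value. Multiply $S$ by the indicator of this event, which depends only on $Y$.

Each submatrix $S_{st}$ indexed by two cells now has $|S_{st}|\le\tau:=bk^2\sqrt N$. The law of $Q$ is invariant under independent sign changes of the cells. By (T1), for any fixed matrix $\Theta$,

$$\|\langle S,\Theta\rangle\|_q\le2q\tau|\Theta|+\tau\sum_s|\Theta_{ss}|.$$

For $\Theta=S'$, both $|\Theta|$ and $\sum_s|\Theta_{ss}|$ are at most $n\tau/b$. For $\Theta=(S'\gamma)\gamma^T$, both are $O(n)$. Thus

$$
\mathrm{ov}(S/n)^2=O(bk^4N/n)=O(k^{-21}),\qquad
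\mathrm{ov}(S\gamma/\sqrt\lambda)^2=O(\tau n/\lambda)=O(k^{-3}).
$$

*Step 2: conditional means of the mixtures.* At level $j$, divide the column indices into consecutive *groups* of size $l=2^j$. For such a group $\mathcal I$, let $Z_{\mathcal I}$ consist of the corresponding columns of $Z_j$. Let $\mathcal F_j$ be generated by $Q,Y,D_J,\dots,D_{j+1}$.

For $j\ge1$, each output column in $\mathcal I$ has the form $Z_{\mathcal I}c$. Given $\mathcal F_j$, the vector $c$ is uniform on $\{\pm l^{-1/2}\}^l$. For $j=0$, take $c=1$. Define

$$\nu_{\mathcal I}=l\,\mathbb E_c[\varphi_1(Z_{\mathcal I}c)c],\qquad W_{\mathcal I}=l\,\mathbb E_c[\varphi_2(Z_{\mathcal I}c)cc^T].$$

Given $\mathcal F_j$, the contributions of $\mathcal I$ to the sums in (5) have means $Z_{\mathcal I}\nu_{\mathcal I}$ and $Z_{\mathcal I}W_{\mathcal I}Z_{\mathcal I}^T$. We claim that, w.h.p., for all groups at all levels,

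$$|\nu_{\mathcal I}|,\ |W_{\mathcal I}|\le r:=k^6.\tag{6}$$

At level $0$ this follows from a Gaussian tail bound. At higher levels, the symmetry $c\mapsto-c$ lets us replace $\varphi_1$ by its odd part and $\varphi_2$ by its even part. Call the resulting function $\psi$. Its Hermite expansion starts at degree $d=3$ in the first case and $d=2$ in the second, and $\|\psi\|_{2k}=O(\sqrt k)$. The squared norm to be bounded is

$$V=l^2\,\mathbb E_{c,c'}\big[\psi(Z_{\mathcal I}c)\psi(Z_{\mathcal I}c')\langle c,c'\rangle^{4-d}\big].$$

Suppose first that $Z_{\mathcal I}$ is Gaussian. Expand $V^k$ using independent $c_1,\dots,c_{2k}$, and let $\rho$ be the operator norm distance of their Gram matrix from the identity. For fixed $c_1,\dots,c_{2k}$,

$$\Big|\mathbb E\prod_{t=1}^{2k}\psi(Z_{\mathcal I}c_t)\Big|\le(2k\rho)^{dk}\|\psi\|_{2k}^{2k}.\tag{7}$$

If $2k\rho>1$, this follows from Hölder's inequality. Otherwise, note that the Gram matrix minus $(1-\rho)I$ is positive semidefinite with diagonal $\rho$. The vectors $Z_{\mathcal I}c_t$ therefore have the joint law of $\sqrt\rho\,h_t+\sqrt{1-\rho}\,\xi_t$. Here each $h_t$ is standard Gaussian, and the $\xi_t$ are independent of each other and of all the $h_t$. Integrating out the $\xi_t$ and applying Hölder's inequality gives the bound $\|\mathcal T_{\sqrt\rho}\psi\|_{2k}^{2k}$. Then (T1) gives (7).

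Each $|\langle c_t,c_{t'}\rangle|$ with $t\ne t'$ is at most $\rho$. Bounding $\rho$ by a Frobenius norm and using (T1) gives $\|\rho\|_{4k}\le2k\sqrt{4k/l}$. Consequently,

$$\mathbb EV^k\le l^{2k}(2k)^{3k}\|\psi\|_{2k}^{2k}\,\mathbb E\rho^{4k}\le\big(O(k^{10})\big)^k.$$

The mixing strength $l$ has cancelled. Since $V^k$ is nonnegative and local, (T5) and Markov's inequality prove (6).

*Step 3: reduction to random signs.* Consider the matrix sum in (5), and put $X_{\mathcal I}=Z_{\mathcal I}W_{\mathcal I}Z_{\mathcal I}^T$. The sum telescopes into $X_{\mathcal I}$ for the single group at level $J$, plus the differences

$$d_{\mathcal I}=X_{\mathcal I_1}+X_{\mathcal I_2}-X_{\mathcal I}$$

over all groups at levels $1,\dots,J$. Here $\mathcal I_1,\mathcal I_2$ are the halves of $\mathcal I$.

Given $\mathcal F_j$, the differences at level $j$ are centered. They are also independent, because they use disjoint signs of $D_j$. Each has the form $Z_{\mathcal I}\hat W_{\mathcal I}Z_{\mathcal I}^T$, where $\hat W_{\mathcal I}$ is an orthogonal conjugate of $W_{\mathcal I_1}\oplus W_{\mathcal I_2}$, minus $W_{\mathcal I}$. By (6), $|\hat W_{\mathcal I}|\le3r$ w.h.p.

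Set a difference to zero when this bound fails, and recenter it conditionally on $\mathcal F_j$. Truncate the top term in the same way, without recentering. The recentering terms have total expected norm at most $\lambda^{O(1)}e^{-k}$, so their sum is diffuse.

Write $Z_j=QY_j$. W.h.p., all entries of $Y_j$ are at most $k$ in absolute value. Multiply the terms at level $j$ by the indicator $\chi$ of this event. It is $\mathcal F_j$-measurable and independent of $Q$.

Conditional symmetrization, applied to each of the two copies in turn, bounds the overlap of a level by twice that of

$$X=\chi\sum_{\mathcal I}\varepsilon_{\mathcal I}Z_{\mathcal I}\hat W_{\mathcal I}Z_{\mathcal I}^T,\qquad|\hat W_{\mathcal I}|\le3r,$$

where the $\varepsilon_{\mathcal I}$ are new independent signs. The top term also has this form, since a global sign does not change the overlap. The same reduction turns the vector sum in (5) into terms

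$$x=\chi\sum_{\mathcal I}\varepsilon_{\mathcal I}Z_{\mathcal I}\hat\nu_{\mathcal I},\qquad|\hat\nu_{\mathcal I}|\le3r.$$

There are $J+1\le k$ terms of each kind. It remains to show that $x/\sqrt\lambda$ and $X/n$ have overlap $O(k^{-3/2})$.

*Step 4: the overlap of one level.* Let $K=Z_j^TZ_j'$, with submatrices $K_{\mathcal I\mathcal J}$ indexed by pairs of groups. Always $|K|\le25n\sqrt N$. Applying (T1) to the signs gives $\|\langle x,x'\rangle\|_q=O(qr^2n\sqrt N)$. By (A1),

$$\mathrm{ov}(x/\sqrt\lambda)^2=O(r^2\sqrt{N/n})=O(k^{-8}).$$

In $\langle X,X'\rangle$, the coefficient of $\varepsilon_{\mathcal I}\varepsilon'_{\mathcal J}$ is at most $9r^2\chi\chi'\|K_{\mathcal I\mathcal J}\|^2$ in absolute value. Define

$$\Phi(K)=\Big\|\sum_{\mathcal I,\mathcal J}\varepsilon_{\mathcal I}\varepsilon'_{\mathcal J}\|K_{\mathcal I\mathcal J}\|^2\Big\|_{L^q(\varepsilon,\varepsilon')}^{1/2}.$$

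An even moment of a polynomial in signs is a polynomial in its coefficients, and that polynomial has nonnegative coefficients. Therefore

$$\|\langle X,X'\rangle\|_q\le9r^2\|\chi\chi'\Phi(K)\|_{2q}^2.\tag{8}$$

The same monotonicity shows that $\Phi$ is subadditive: use $(s+t)^2\le s^2/\alpha+t^2/(1-\alpha)$ and optimize over $\alpha\in(0,1)$. Also $\Phi(K)\le|K|$. Hence $\Phi$ is 1-Lipschitz.

Condition on $Y_j,Y_j'$ with $\chi=\chi'=1$. Then $K=Y_j^T\hat QY_j'$, where $\hat Q=Q^TQ'$ is a cell rotation. The function $\hat Q\mapsto\Phi(K)$ is $25n$-Lipschitz, so (T3) gives

$$\|\Phi(K)\|_{2q}\le\mathbb E\Phi(K)+O(n\sqrt{q/b}).$$

To bound the mean, write $K_{\mathcal I\mathcal J}$ as a sum over cells and insert independent cell signs. A $b\times l$ submatrix of $Y_j$ or $Y_j'$ has squared norm at most $blk^2$. Both variance terms in (T2) are thus at most $25nblk^2$. By (T1) and (T2),

$$
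\mathbb E\Phi(K)^2\le q\Big(\sum_{\mathcal I,\mathcal J}\mathbb E\|K_{\mathcal I\mathcal J}\|^4\Big)^{1/2}
=O\Big(q\,\frac Nl\,nblk^2\log n\Big)=O(qbk^3Nn).
$$

Substitution in (8) yields

$$\mathrm{ov}(X/n)^2=O\big(r^2(bk^3N/n+1/b)\big)=O(k^{-3}).\qquad∎$$

## Appendix E. Proof of Lemma 4

Number the later generations $h=1,2,\dots$, and let $s\ge1/B$ be the mutation strength of generation $1$. A quantity is *known* if it can be computed from the fixed data and the later solutions and test points, without using $(u,\Delta)$.

*Step 1: selected populations are nondegenerate.* In generation $h$, put

$$V_h=\sum_i\omega_i(y_{i:\lambda}-\bar y_h)(y_{i:\lambda}-\bar y_h)^T.$$

Since $\omega_i\le B/\lambda$, at least $\lambda/(2B)$ weights are at least $1/(2\lambda)$.

A slab of half-width $1/(8B)$ has standard Gaussian measure at most $1/(10B)$, and slabs have VC dimension $O(n)$. By the Vapnik–Chervonenkis inequality, every such slab contains at most $\lambda/(4B)$ of the points $C_h^{-1/2}y_i$, except with probability $\lambda^{O(n)}e^{-\Omega(\lambda)}=e^{-\Omega(\lambda)}$. On this event, whatever the ranking,

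$$V_h\succeq\frac1{2\lambda}\cdot\frac\lambda{4B}\cdot\frac1{(8B)^2}\,C_h=\kappa C_h.\tag{9}$$

*Step 2: dependence on the unknowns.* We have $m_1=\bar y_0+u$. For $h\ge2$, the mean $m_h$ is a weighted average of solutions, so it is known. All $V_h$ are known, and so is $\bar y_h$ for $h\ge2$.

The vector $\bar y_1$ is a known vector minus $u/s$. The path $p_h$ is a known vector plus a multiple of $u$. The multiplier is $a$ for $h=1$, and $a(1-c_c)^{h-2}(1-c_c-1/s)$ for $h\ge2$.

Define the known matrices

$$\Gamma_1=(\beta-\tfrac14)I+c_\mu S_0,\qquad\Gamma_{h+1}=\beta\Gamma_h+c_\mu V_h.$$

Unrolling (1), as is done in [9], [10], gives

$$C_h=\tfrac14\beta^{h-1}F^2+\Gamma_h+\sum_i(b_{hi}+a_{hi}u)(b_{hi}+a_{hi}u)^T.\tag{10}$$

The last sum collects the terms in $p_jp_j^T$ and $\bar y_j\bar y_j^T$. The vectors $b_{hi}$ are known before generation $h$, and the scalars $a_{hi}$ are fixed in advance. With $\tau=\beta+\kappa c_\mu/2$, assumption (A3) gives

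$$\sum_ia_{hi}^2=O(c_\mu+hc_1a^2)\,\tau^{h-1}=O(c_\mu+hc_\mu^2)\,\tau^{h-1}.\tag{11}$$

Put $\alpha=\beta+\kappa c_\mu\le1$ and $\eta_h=\alpha^{h-1}/8$. Since $C_h\succeq\Gamma_h$, (9) implies $\Gamma_{h+1}\succeq\alpha\Gamma_h$. Thus $\Gamma_h\succeq2\eta_hI$ for all $h\le T$, except with probability $Te^{-\Omega(\lambda)}$.

*Step 3: simulation from linear observations.* For each of the $2\lambda$ solutions and test points of generation $h$, draw a standard Gaussian vector $g$ and standard Gaussian scalars $\zeta_i$. Suppose that we receive

$$
o_1=\frac{\beta^{(h-1)/2}}{2\sqrt{\eta_h}}(F-I)g+\xi_1,\qquad
o_2=\frac{\sum_i\zeta_ia_{hi}+\mathbf 1_{h=1}/s}{\sqrt{\eta_h}}\,u+\xi_2,\tag{12}
$$

with fresh standard Gaussian noises. With another such noise $\xi_3$, form

$$\tfrac12\beta^{(h-1)/2}g+\sum_i\zeta_ib_{hi}+\sqrt{\eta_h}\,(o_1+o_2)+(\Gamma_h-2\eta_hI)^{1/2}\xi_3.$$

By (10), this vector has law $\mathcal N(\mathbf 1_{h=1}u/s,\,C_h)$ given the earlier generations. Multiply it by the current mutation strength, and add $\bar y_0$ if $h=1$ or $m_h$ otherwise. The result is an exact sample from the search distribution.

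The observations (12) therefore suffice to simulate the run until the bound on $\Gamma_h$ fails. If it fails, the simulation stops.

*Step 4: one observation suffices.* Draw all the $g$ and $\zeta_i$ in advance. The observations (12) then form a single vector $L\theta+\xi'$, where $L$ is a known linear map and $\xi'$ is standard Gaussian.

By (T4), except with probability $Te^{-\Omega(\lambda)}$, the sums over the points of each generation satisfy

$$\Big\|\sum gg^T\Big\|=O(\lambda),\qquad\sum\Big(\sum_i\zeta_ia_{hi}\Big)^2=O\Big(\lambda\sum_ia_{hi}^2\Big).$$

Let $\rho=\tau/\alpha\le1-\kappa c_\mu/2$. By (3), (11) and (A3),

$$
K_0^2\|L\|^2=O\Big(\frac\lambda{n^2}\sum_{h\ge1}\rho^{h-1}+1+\sum_{h\ge1}(c_\mu+hc_\mu^2)\rho^{h-1}\Big)=O(1).
$$

Choose $K_0$ so that this gives $\|L\|\le1$, and stop the simulation if $\|L\|>1$. With a new standard Gaussian $\xi''$, the vector

$$L(\theta+\xi)+(I-LL^T)^{1/2}\xi''$$

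has the law of the required observations and is computed from $\theta+\xi$ alone. ∎

## Appendix F. Proof of Theorem 1

*Step 1: cost.* There are $\tilde O(\lambda/n)$ blocks. Generating a block and computing $AZ$ row by row costs $\tilde O(n^2)$.

Applying $M$, or $P(M)$, to one vector costs $\tilde O(\lambda)$. The product $AP(M)$ needs $n$ such applications. The linear system in step 6 of Algorithm 1 is positive definite, so conjugate gradients solve it exactly with at most $n$ more.

Each test point that is read costs $O(n^2)$. The centroid needs one further Gaussian vector, for the sum of the unread points. The total is $\tilde O(\lambda n)$ per generation.

The algorithm stores $A$, one block of solutions, the descriptions of all blocks, and the sorting keys. This amounts to $\tilde O(n^2+\lambda)=\tilde O(n^2)$ numbers.

*Step 2: intermediate processes.* Consider the process that uses BM-CMA up to and including generation $g$, and exact CMA-ES afterwards. We make generation $g$ exact through a sequence of small changes. Condition on its initial state and on the record through generation $g$. Use the coordinates $z=A^{-1}(x-m)/\sigma$.

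First replace $P(M)$ by $M^{1/2}$. Condition on the population and apply Lemma 4, with the actual weighted sums as $\bar y_0$ and $S_0$. The two versions have $u=0$, and have $\Delta=(P(M)^2-M)/c_\mu$ and $\Delta=0$ respectively. Their vectors $\theta$ differ by $O(n^{3/2}4^{-\Lambda})$. Since

$$d_{TV}(\theta+\xi,\theta'+\xi)\le|\theta-\theta'|,\tag{13}$$

the law of the record changes by $O(2^{-\Lambda/2})$.

Next replace the blocks, one at a time, by independent matrices of type $\bar G$. Steps 3–5 show that each exchange also costs $O(2^{-\Lambda/2})$. Let $Z$ be either version of the block being exchanged, and let $Z^\circ$ contain all the other columns.

*Step 3: reducing ranks to a fixed function.* Write $z'\prec z$ if $z'$ precedes $z$ in the sorting by objective value and first coordinate. Let $\pi(z)$ be the standard Gaussian measure of $\{z':z'\prec z\}$. Gaussian ties have probability zero, so $\mathbb E\pi(z)^j=1/(j+1)$ and $\pi(z)$ is uniform on $[0,1]$. Let $n_Z(z)$ and $n^\circ(z)$ count the columns of $Z$ and $Z^\circ$ that precede $z$.

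W.h.p. there are no ties, and

$$
\sup_z|n_Z(z)-N\pi(z)|\le k^2\sqrt N,\qquad
\sup_z|n^\circ(z)-(\lambda-N)\pi(z)|\le k^2\sqrt\lambda,\qquad
\|Z^\circ\|^2\le6\lambda.\tag{14}
$$

To see this, fix $t$. By (T5), $\#\{i:\pi(z_i)\le t\}-Nt$ has $L^{2k}$ norm $O(\sqrt{kN})$ and mean $O(e^{-k})$. The other blocks are independent, so symmetrization and (T1) bound the $L^{2k}$ norm of the sum of their deviations by $O(k\sqrt\lambda)$. Markov's inequality at the points $t=i/\lambda$, together with monotonicity, gives the first two bounds. The third follows from (T2), since each block satisfies $\mathbb EZZ^T\preceq2NI$.

Fix a value of $Z^\circ$ that has no ties and satisfies the last two bounds. Put $\varphi=w\circ\pi$, and define $\varphi_0,\gamma$ as in Lemma 3. A column $z$ has weight

$$\frac1\lambda\,w\Big(\frac{1+n^\circ(z)+n_Z(z)}\lambda\Big).\tag{15}$$

By (14), $\lambda$ times this weight equals

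- $\varphi(z)+O(k^2/\sqrt\lambda)$ for a column of $Z$;
- $w^\circ(z)+O(k^2\sqrt N/\lambda)$ for a column of $Z^\circ$, where $w^\circ(z)=w\big((1+n^\circ(z)+N\pi(z))/\lambda\big)$.

The vector $e\in\mathbb R^\lambda$ of these errors has norm $O(k^2\sqrt{N/\lambda})$.

In Lemma 4, choose

$$
\bar y_0=\frac1\lambda\Big(\sum_{z\in Z^\circ}w^\circ(z)z+N\gamma\Big),\qquad
S_0=\frac1\lambda\Big(\sum_{z\in Z^\circ}w^\circ(z)zz^T+N\varphi_0I\Big).
$$

These do not depend on $Z$, and $S_0\succeq0$. With $\hat Z=(Z,Z^\circ)$,

$$
\sqrt\lambda\,u=\Psi_1+\frac{\hat Ze}{\sqrt\lambda},\qquad
\frac\lambda n\Delta=\Psi_2+\frac{\hat Z\,\mathrm{diag}(e)\hat Z^T}n.
$$

We have $\|\hat Z\|=O(\sqrt\lambda)$, and every column has length at most $5\sqrt n$. Both remainders therefore have norm $O(k^2\sqrt{N/n})=O(k^{-18})$.

*Step 4: the vector $\theta$ is diffuse.* Always $|\Psi_2|=O(\sqrt N)$. Thus, w.h.p., $c_\mu|\Delta|=O(\sqrt N/n)$, and the condition on $\Delta$ in Lemma 4 holds. Set $\theta=0$ when it fails. Expanding the square root gives, w.h.p.,

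$$n(F-I)=\frac{2c_\mu n^2}\lambda\cdot\frac\lambda n\Delta+O(N/n)$$

in the Frobenius norm. The first factor on the right is a bounded constant. Lemma 3 now shows that $\theta$ is diffuse for both versions of $Z$.

*Step 5: matching moments.* Define $\theta^\circ(Z)$ by making two replacements in the formula for $\theta$. In (15), replace $w$ by its Taylor polynomial of degree $\Lambda$ at $(1+n^\circ(z))/\lambda$. In (3), replace the square root by its Taylor polynomial of degree $\Lambda$ at $I$.

The increment in the first expansion is at most $N/\lambda=O(n^{-1/2})$. By (A2), its remainder is at most $2^{-\Lambda}$. The second expansion has remainder $O(2^{-\Lambda})$ w.h.p., by Step 4. Hence

$$|\theta-\theta^\circ|=O(\lambda2^{-\Lambda})\quad\text{w.h.p.}\tag{16}$$

In particular, $\theta^\circ$ is diffuse. For the two versions of $Z$, it coincides w.h.p. with vectors $X$ and $X_*$ of norm at most $\lambda^{O(1)}$ and overlap at most $1/4$.

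The count $n_Z(z)$ is a sum of indicators. For $j\le\Lambda$, each entry of $(\theta^\circ)^{\otimes j}$ therefore expands into terms that involve $O(\Lambda^3)$ columns of $Z$. The suprema of these terms sum to at most $\lambda^{O(\Lambda^3)}$. Each entry is thus local, and by (T5) its expectations under the two versions differ by at most $e^{-k}$.

Always $|\theta^\circ|\le\lambda^{O(\Lambda)}$. Passing from $\theta^\circ$ to $X$ and $X_*$, and summing over entries, gives

$$|\mathbb EX^{\otimes j}-\mathbb EX_*^{\otimes j}|\le\lambda^{O(\Lambda^2)}e^{-k}\le2^{-\Lambda}\qquad(j\le\Lambda).$$

By Lemma 2, (13) and (16), the two laws of $\theta+\xi$ are within $O(2^{-\Lambda/2})$. Lemma 4 applies the same randomized map to both. The records are therefore within $O(2^{-\Lambda/2})$, a bound that also absorbs all the exceptional probabilities.

*Step 6: summation.* After all exchanges, replace each $\bar G$ by $G$, at a cost of $e^{-n}$ per block. Generation $g$ is now exact. Doing this for $g=T-1,\dots,0$ involves $O(\lambda T)$ changes. Their total cost is $O(\lambda T2^{-\Lambda/2})\le\delta$. ∎

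## Appendix G. Proof of Corollary 1

By Theorem 1, the records can be coupled to agree with probability at least $1-\delta$. Extend the coupling to the states through their conditional laws. When the records agree, so do the mutation strengths.

In either algorithm, a test population is exactly Gaussian given the current state. Use coordinates in which that Gaussian is standard. By (T4), except with probability $O(e^{-n})$, the centroid has norm $O(\sqrt{n/\lambda})$ and the sample covariance is within $O(\sqrt{n/\lambda})$ of $I$ in operator norm.

Take a union bound over the generations and the two algorithms. In each generation, both search distributions are then close to the same centroid and the same sample covariance. The stated inequalities follow. ∎
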